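\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Minimizing the OWA of maximum weighted tardiness on a single machine
is polynomial for every fixed number of scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the single machine scheduling problem with precedence
constraints and the maximum weighted tardiness cost. The processing times, due
dates and weights of $n$ jobs are given by a list of $K$ scenarios, and the $K$
costs of a schedule are aggregated by the Ordered Weighted Averaging (OWA)
operator. A pseudopolynomial algorithm was known for constant $K$. It is shown
that all Pareto optimal cost vectors, and hence an optimal schedule, can be
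computed in $n^{O(K\log K)}$ arithmetic operations. The order of the exponent
is best possible for listing these vectors. Under the Exponential Time
Hypothesis it is also best possible for minimizing the average of the maximum
tardiness. When $K$ is a part of the input, the latter problem is shown not to
be approximable within $2^{\log^{1-\epsilon}K}$ for any fixed
$\epsilon\in(0,1)$ unless P=NP, even for unit processing times. These results
answer two questions of Kasperski and Zieli\'nski.
\end{abstract}

\section{Introduction}

A schedule must often be fixed before the job parameters become known. A simple
model of this situation lists $K$ possible realizations of the parameters,
called \emph{scenarios} (see~\cite{KY97} and the survey~\cite{SG23}). Each
schedule then has $K$ costs, which have to be combined into one value. The
\emph{Ordered Weighted Averaging} operator (OWA) of Yager~\cite{YA88} does this
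by sorting the costs and taking their weighted sum. Its special cases include
the maximum, the average, the median and the Hurwicz criterion. Kasperski and
Zieli\'nski~\cite{KZ16} applied it to single machine scheduling. We study the
first of their two problems, in which the cost is the maximum weighted
tardiness of $n$ partially ordered jobs.

The following is known about this problem. For one scenario it is solved by
Lawler's algorithm~\cite{LA73}. A polynomial algorithm for the maximum
criterion was given in~\cite{KZ16}, extending a result of~\cite{AC08}. For
general OWA weights, the algorithm of~\cite{KZ16} takes $O(f_{\max}^KKn^2)$
time, where $f_{\max}$ bounds the cost of a schedule. On the negative side, it
was proved there that for unbounded $K$ the average of the maximum tardiness is
NP-hard to approximate within $7/6-\epsilon$, even for unit processing times.
Two questions about this cost function were left open. Is the problem weakly
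NP-hard or polynomially solvable for constant $K$? Does the average criterion
admit a constant approximation ratio? In~\cite{KZ19} the same running time and
the same hardness factor were obtained for the conditional value at risk,
together with a fully polynomial approximation scheme for constant $K$.

The closest work in multicriteria scheduling is due to
Hoogeveen~\cite{HO91,HO96}. His report~\cite{HO91} addresses $K$ maximum cost
criteria, and the journal paper~\cite{HO96} gives polynomial algorithms for two
and three of them. All criteria in that model use the same completion times, so
it does not cover uncertain processing times. In multiobjective bottleneck
problems (see, e.g.,~\cite{GKR12}) one can enumerate the objective values,
because they occur in the input. This is not possible here, since a tardiness
depends on a subset sum of the processing times.

We answer both questions. Our main result is an algorithm which performs
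$n^{O(K\log K)}$ arithmetic operations for arbitrary OWA weights and precedence
constraints, with all job parameters uncertain (Theorem~\ref{thmalg}). It is
strongly polynomial for each constant $K$, and it lists all Pareto optimal cost
vectors. We also prove that the exponent has the right order
(Theorem~\ref{thmlow}). For listing the Pareto optimal vectors this holds
unconditionally, and for minimizing the average cost it holds under the
Exponential Time Hypothesis. Finally, we raise the NP-hardness factor for
unbounded $K$ from $7/6-\epsilon$ to $2^{\log^{1-\epsilon}K}$, still for unit
processing times (Theorem~\ref{thmapx}). This last result follows by a short
reduction from a theorem of Dinur and Safra~\cite{DS04}.

Section~\ref{secform} fixes the notation. The negative results are proved in
Section~\ref{sechard} and the positive ones in Section~\ref{secpoly}. These two
parts can be read independently.

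\section{Problem formulation}
\label{secform}

A single machine processes the jobs of $J=\{1,\dots,n\}$, $n\geq 2$, from
time~0, without preemption or idle time. The jobs may be partially ordered. If
$j$ must precede $k$, then $k$ is a \emph{successor} of $j$. A \emph{schedule}
is a permutation of $J$ consistent with this order. We are given scenarios
$S_1,\dots,S_K$, $K\geq 2$, and we write $[K]=\{1,\dots,K\}$. Under $S_i$, job
$j$ has processing time $p_j(S_i)$, due date $d_j(S_i)$ and weight $w_j(S_i)$.
These are nonnegative integers (rational data can be scaled). If $C_j(\pi,S_i)$
is the completion time of $j$ in schedule $\pi$ under $S_i$, then the cost of
$\pi$ under $S_i$ is
$$f(\pi,S_i)=\max_{j\in J}w_j(S_i)[C_j(\pi,S_i)-d_j(S_i)]^+,$$
where $[x]^+=\max\{0,x\}$. The deterministic problem is denoted by
$1|prec|\max w_jT_j$, and by $1||T_{\max}$ if all job weights are~1 and there
are no precedence constraints.

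Given nonnegative numbers $v_1,\dots,v_K$ with sum~1, put
$\mathrm{OWA}(\pi)=\sum_{i\in[K]}v_if_{(i)}(\pi)$, where $f_{(i)}(\pi)$ is the
$i$th largest of the $K$ costs of $\pi$. The \textsc{Min-Owa} problem asks for
a schedule minimizing $\mathrm{OWA}(\pi)$, and \textsc{Min-Average} is its
special case with $v_i=1/K$. As in~\cite{KZ16}, we speak of the \emph{bounded
case} if $K$ is constant and of the \emph{unbounded case} otherwise.

Vectors are compared componentwise. The minimal elements among the \emph{cost
vectors} $(f(\pi,S_1),\dots,f(\pi,S_K))$ are called \emph{Pareto optimal}.
Since OWA is nondecreasing in each cost, some optimal schedule has a Pareto
optimal cost vector.

We denote by $|I|$ the encoding length of an instance $I$, and by $\log$ the
binary logarithm. The \emph{Exponential Time Hypothesis} (ETH)~\cite{IP01}
asserts that, for some $\delta>0$, \textsc{3-Sat} with $m$ variables cannot be
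solved in $O(2^{\delta m})$ time.

\section{The maximum weighted tardiness cost function}

We begin with two negative results, both of which concern the average criterion
and $1||T_{\max}$. We then construct the algorithm for the general
\textsc{Min-Owa}~$1|prec|\max w_jT_j$ problem.

\subsection{Hardness of the problem}
\label{sechard}

In this section it is convenient to use the \emph{total cost} of a schedule,
i.e.\ the sum of its costs over all scenarios.

\subsubsection{The unbounded case}

An instance of \textsc{Mmsa}$_3$ (minimum monotone satisfying assignment of
depth three) is a formula
$$\Phi=\bigwedge_{a=1}^{m}\ \bigvee_{b=1}^{m_a}\ \bigwedge_{i\in I_{ab}}y_i,
\qquad m_a\geq 1,$$
which must be satisfied with as few true variables as possible. Dinur and
Safra~\cite{DS04} proved that this problem is NP-hard to approximate within
$2^{\log^{1-\epsilon}|\Phi|}$ for every fixed $\epsilon\in(0,1)$. The reduction
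below extends that of~\cite[Theorem~1]{KZ16} from pairs of jobs to groups of
any size.

\begin{thm}
\label{thmapx}
Let $\epsilon\in(0,1)$ be fixed. Unless P=NP, \textsc{Min-Average}~$1||T_{\max}$
with unbounded $K$ is not approximable within $2^{\log^{1-\epsilon}K}$, even if
all processing times are equal to~1.
\end{thm}
\begin{proof}
Create a scenario $S_i$ for each variable $y_i$, so that $K\leq|\Phi|$, and a
unit job $J_{ab}$ for each term $I_{ab}$. The jobs with the same index $a$ form
a group. Let $E_a=m_1+\dots+m_a$. The due date of $J_{ab}$ under $S_i$ is
$E_a-1$ if $i\in I_{ab}$, and $E_a$ otherwise.

Given a satisfying assignment, process the groups in the order $1,\dots,m$ and
end each of them with the job of a satisfied term. The cost under $S_i$ is at
most~1, and it is~0 if $y_i$ is false. So the total cost is at most the number
of true variables.

Conversely, given a schedule $\pi$, make $y_i$ true if and only if
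$f(\pi,S_i)\geq1$. The number of true variables is at most the total cost. Fix
$a$. The last job of the groups $1,\dots,a$ in $\pi$ completes at time $E_a$ or
later. If it is not in group $a$, then it is late under every scenario and all
variables are true. If it is $J_{ab}$, then it is late under each $S_i$ with
$i\in I_{ab}$. In both cases the $a$th disjunction is satisfied. Hence the two
optimal values coincide and the reduction preserves approximation ratios.
\end{proof}

\subsubsection{The bounded case}

The next theorem limits what can be achieved for constant $K$.

\begin{thm}
\label{thmlow}
The following statements hold for $1||T_{\max}$ with uncertain processing times
and due dates.
\begin{enumerate}
\item[(i)] For all integers $h\geq1$ and $\nu\geq2$ there is an instance with
$K=6\cdot2^h+1$ scenarios, at most $\nu K^3$ jobs, and at least
$\nu^{h(K-1)/4}=\nu^{\Omega(K\log K)}$ Pareto optimal cost vectors.
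\item[(ii)] If ETH holds, then there is $c>0$ such that, for every sufficiently
large fixed $K$, \textsc{Min-Average}~$1||T_{\max}$ with $K$ scenarios cannot
be solved in $O(|I|^{cK\log K})$ time.
\end{enumerate}
\end{thm}

The idea is to place scenarios at the vertices of a hypercube and a digit from
$\{0,\dots,\nu-1\}$ on each of its $\Theta(K\log K)$ edges. The cost under a
scenario is the number formed by the digits on the incident edges. To inspect
the $g$th digit of this number, we cancel its first $g-1$ digits by using their
copies stored at the neighboring vertices. We first describe the construction
and prove two lemmas about it.

Let $V=\{1,2,3\}\times\{0,1\}^h$ be the vertex set of three disjoint cubes. For
$z\in V$ and $k\in[h]$, let $z^k$ be the vertex obtained from $z$ by changing
its $k$th bit. There is one scenario $S_0$, and a scenario $S_z^\omega$ for
each $z\in V$ and each sign $\omega\in\{+,-\}$. The sign opposite to $\omega$
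is denoted by $\bar\omega$. Put
$$\Lambda=\nu|V|,\qquad M=\Lambda^h,\qquad \mu_g=\Lambda^{h-g}\ \ (g\in[h]),
\qquad L=|V|(\nu-1)\sum_{g\in[h]}\mu_g.$$
Since $|V|(\nu-1)\leq\Lambda-1$, we have
\begin{equation}
\label{eqsmall}
L<M\qquad\text{and}\qquad |V|(\nu-1)\sum_{k>g}\mu_k<\mu_g\quad
\text{for } g\in[h].
\end{equation}

For $(z,g)\in V\times[h]$ define a tree $\mathcal T(z,g)$ recursively. Its root
is the node $(z,g)$, and the subtrees of the root are $\mathcal T(z^k,k)$ for
$1\leq k<g$. For example, within one cube with $h=3$, the root $(000,3)$ has
children $(100,1)$ and $(010,2)$, and the latter has the child $(110,1)$. The
vertices occurring in $\mathcal T(z,g)$ are those of the cube of $z$ which
agree with $z$ in the bits $g,\dots,h$, and \emph{each of them occurs once}.
Indeed, by induction, $\mathcal T(z^k,k)$ contains exactly those vertices for
which $k$ is the highest bit differing from $z$.

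The jobs are divided into \emph{blocks}. A block is specified by a forest, a
function $\chi_{z,g}:\{0,\dots,\nu-1\}\to\{0,1\}$ for each of its nodes, and a
\emph{demand} $\theta$. Let $\kappa$ be the number of nodes of the forest. We
use two kinds of blocks.
\begin{itemize}
\item For each $(z,g)\in V\times[h]$ there is a \emph{base block}. Its forest
is $\mathcal T(z,g)$, all its functions are zero, and $\theta=2(\nu+1)\kappa$.
\item There may be any number of \emph{clause blocks}. The forest of such a
block consists of one, two or three trees $\mathcal T(z,g)$ lying in different
cubes. The functions are arbitrary at the roots and zero elsewhere, and
$\theta=2(\nu+1)\kappa+1$.
\end{itemize}
Each block has its own jobs. These are one \emph{gate} and, for each node
$(z,g)$, the $2\nu$ \emph{tests} $J(z,g,\omega,b)$, where $\omega\in\{+,-\}$
and $b\in\{0,\dots,\nu-1\}$. The \emph{size} of $J(z,g,-,b)$ is~2. The size of
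$J(z,g,+,b)$ is $2+\chi_{z,g}(b)-\chi_{z,g}(b-1)$, where $\chi_{z,g}(-1)=0$.
All sizes are positive. For $a\in\{0,\dots,\nu-1\}$ write $a^+=a$ and
$a^-=\nu-1-a$. At a node $(z,g)$ there are $\nu+1$ tests with
$b\leq a^\omega$, and their total size is
\begin{equation}
\label{eqsize}
2(\nu+1)+\chi_{z,g}(a).
\end{equation}

The processing times in a block are as follows. The gate has processing time
$M$ under every scenario. Under $S_0$, the processing time of a test is $M$
times its size. Under $S_z^\omega$, if the block has a node $(z,g)$, then the
tests $J(z^k,k,\bar\omega,b)$, $k<g$, have processing time $\mu_k$. All the
remaining processing times are~0.

Fix any order of the blocks. For a given block, let $E(S)$ be the total
processing time under $S$ of this block and all earlier ones. The jobs of the
block have due date $E(S)$ under $S$, with two exceptions:
\begin{itemize}
\item the gate has due date $E(S_0)-M\theta$ under $S_0$;
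\item the test $J(z,g,\omega,b)$ has due date
$E(S_z^\omega)-b\mu_g-\nu\sum_{k<g}\mu_k$ under $S_z^\omega$.
\end{itemize}
The tests of a block have total size at least $4\nu\kappa\geq\theta$, and the
amount subtracted in the second exception is less than $M$. So all due dates
are nonnegative.

Suppose that a schedule processes the blocks one after another, in the fixed
order. We call a test \emph{exposed} if it follows the gate of its block. We
call the schedule \emph{regular} if, in addition, the exposed tests of every
block have total size at least its demand. Under $S_0$ all processing times are
positive and all data are multiples of $M$. Hence the cost under $S_0$ is~0 for
regular schedules and at least $M$ for all other schedules. In a regular
schedule, the only jobs which can be late under $S_z^\omega$ are the exposed
tests $J(z,g,\omega,b)$. The tardiness of such a test equals
\begin{equation}
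\label{eqtard}
b\mu_g+\sum_{k<g}(\nu-n_k)\mu_k,
\end{equation}
where $n_k$ is the number of tests $J(z^k,k,\bar\omega,\cdot)$ which follow it
in its block.

A \emph{labeling} is a map $a:V\times[h]\to\{0,\dots,\nu-1\}$. It is
\emph{symmetric} if $a(z,g)=a(z^g,g)$ for all $z$ and $g$. It \emph{satisfies}
a clause block if $\chi_{z,g}(a(z,g))=1$ for some root $(z,g)$ of that block.

\begin{lem}
\label{lemcomp}
If a symmetric labeling $a$ satisfies all clause blocks, then there is a
regular schedule $\pi$ with
$f(\pi,S_z^\omega)=\sum_{g\in[h]}a(z,g)^\omega\mu_g$ for all $z$ and $\omega$.
Its total cost is $L$.
\end{lem}
\begin{proof}
In each block expose exactly the tests $J(z,g,\omega,b)$ with
$b\leq a(z,g)^\omega$, and process them in the order of nonincreasing $g$.
By~(\ref{eqsize}) the schedule is regular. In~(\ref{eqtard}) we have
$n_k=a(z^k,k)^{\bar\omega}+1=\nu-a(z,k)^\omega$. So the tardiness of an exposed
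test is $b\mu_g+\sum_{k<g}a(z,k)^\omega\mu_k$. This is at most the claimed
cost, with equality for $g=h$ and $b=a(z,h)^\omega$ in the base block of
$(z,h)$. The costs sum to $L$, because $a^++a^-=\nu-1$.
\end{proof}

\begin{lem}
\label{lemsound}
If a schedule has total cost at most $L$, then its total cost is exactly $L$
and some labeling satisfies all clause blocks.
\end{lem}
\begin{proof}
Since $L<M=\Lambda^h$, the schedule $\pi$ is regular and its costs can be
written in base $\Lambda$ as
$f(\pi,S_z^\omega)=\sum_{g\in[h]}\tau^\omega(z,g)\mu_g$, with digits in
$\{0,\dots,\Lambda-1\}$. We prove by induction on $g$ that, for all $z$ and
$\omega$,
\begin{enumerate}
\item[(a)] every exposed test $J(z,g,\omega,b)$, in any block, has
$b\leq\tau^\omega(z,g)$;
\item[(b)] $\tau^+(z,g)+\tau^-(z,g)=\nu-1$.
\end{enumerate}
Assume that both statements hold for all $k<g$. Fix $z$ and put
$$x^\omega=\sum_{k<g}\tau^\omega(z,k)\mu_k,\qquad
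y^\omega=\sum_{k<g}\tau^\omega(z^k,k)\mu_k.$$
The tests which follow an exposed test in its block are exposed too. Hence
in~(\ref{eqtard}) we have
$n_k\leq\tau^{\bar\omega}(z^k,k)+1=\nu-\tau^\omega(z^k,k)$, and every exposed
test $J(z,g,\omega,b)$ satisfies
\begin{equation}
\label{eqlow}
b\mu_g+y^\omega\leq f(\pi,S_z^\omega).
\end{equation}

Consider the base block of $(z,g)$. At least $(\nu+1)\kappa$ of its tests are
exposed. By the induction hypothesis each node other than the root has at most
$\nu+1$ of them, so the root has at least $\nu+1$. Consequently, the root has
exposed tests of both signs, and their largest indices $b_+$ and $b_-$ satisfy
$b_++b_-\geq\nu-1$. In particular, (\ref{eqlow}) gives
$y^\omega\leq f(\pi,S_z^\omega)$ for both signs. Now $y^\omega$ is a multiple
of $\Lambda\mu_g$, and $x^\omega$ is the largest such multiple not exceeding
$f(\pi,S_z^\omega)$. Thus $y^\omega\leq x^\omega$. Statement~(b) for $k<g$
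gives $x^++x^-=y^++y^-$, and therefore $x^\omega=y^\omega$ for both signs.

Inequality~(\ref{eqlow}) now reads
$b\mu_g\leq f(\pi,S_z^\omega)-x^\omega<(\tau^\omega(z,g)+1)\mu_g$, which
proves~(a). It follows that $\tau^+(z,g)+\tau^-(z,g)\geq b_++b_-\geq\nu-1$ for
every $z$. If this sum of digits exceeded $\nu-1$ for some $z$, then the total
cost would be at least $|V|(\nu-1)\sum_{k\leq g}\mu_k+\mu_g$, which is greater
than $L$ by~(\ref{eqsmall}). This proves~(b).

By~(b), the total cost is $L$ and $a=\tau^+$ is a labeling. By~(a)
and~(\ref{eqsize}), the exposed tests at a node $(z,g)$ have total size at most
$2(\nu+1)+\chi_{z,g}(a(z,g))$. Every clause block meets its demand, so it is
satisfied by $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmlow}]
For assertion~(i) use the base blocks only. They contain at most
$h|V|(2^h\nu+1)\leq\nu K^3$ jobs. There are $\nu^{h|V|/2}=\nu^{h(K-1)/4}$
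symmetric labelings. By Lemma~\ref{lemcomp} they yield distinct cost vectors
with total cost $L$. By Lemma~\ref{lemsound} no schedule has a smaller total
cost, so all these vectors are Pareto optimal.

For assertion~(ii) fix $h$ and take a \textsc{3-Sat} formula with $m$ variables
and $O(m^3)$ clauses. Replace each variable $x$ with three copies
$x_1,x_2,x_3$, and use the $q$th copy in the $q$th literal of a clause. Add the
clauses $\overline x_1\vee x_2$, $\overline x_2\vee x_3$ and
$\overline x_3\vee x_1$. This preserves satisfiability, and the literals of
each clause now have different copy indices.

Each cube has $\eta=h2^{h-1}$ pairs $(z,g)$ in which the $g$th bit of $z$
is~0. Distribute the $q$th copies of the variables among these pairs of the
$q$th cube, at most $\lceil m/\eta\rceil$ per pair. Put
$\nu=2^{\lceil m/\eta\rceil}$, and let the bits of the label of a pair encode
the values of its variables. For each clause create a clause block with one
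tree per literal. This tree is rooted at the pair $(z,g)$ holding the variable
of the literal, and $\chi_{z,g}(b)=1$ if and only if $b$ makes the literal
true.

A satisfying assignment gives labels to the chosen pairs, and these extend to a
symmetric labeling which satisfies all clause blocks. Conversely, any labeling
satisfying all clause blocks gives a satisfying assignment. By
Lemmas~\ref{lemcomp} and~\ref{lemsound}, the formula is satisfiable if and only
if some schedule has total cost at most $L$. For fixed $h$ the instance has
$\nu m^{O(1)}$ jobs, and its numbers have $O(m)$ bits. So its length is
$2^{m/\eta}m^{O(1)}$, and it can be built in $2^{O(m/\eta)}m^{O(1)}$ time.

Given $K\geq13$, choose the largest $h$ with $6\cdot2^h+1\leq K$. Add scenarios
with zero processing times and due dates until there are $K$ of them. We have
$K\leq12\cdot2^h$ and $\log K\leq5h$, so $K\log K\leq120\eta$. Let $\delta$ be
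the constant in ETH and put $c=\delta/240$. An algorithm with running time
$O(|I|^{cK\log K})$ would solve the instance in $2^{\delta m/2}m^{O(1)}$ time.
For large $K$ the construction fits within this bound too, which contradicts
ETH.
\end{proof}

\subsection{Polynomially solvable cases}
\label{secpoly}

The aim of this section is to prove the following result.

\begin{thm}
\label{thmalg}
All Pareto optimal cost vectors of $1|prec|\max w_jT_j$ with $K$ scenarios,
together with one schedule for each of them, can be computed in
$n^{O(K\log K)}$ arithmetic operations. The same bound holds for solving
\textsc{Min-Owa}~$1|prec|\max w_jT_j$, which is thus solvable in strongly
polynomial time for every constant $K$.
\end{thm}

\subsubsection{The algorithm}

For $i\in[K]$, $j\in J$ and $D\subseteq J$ put
$$F_{ij}(D)=w_j(S_i)\Big[\sum_{k\in D}p_k(S_i)-d_j(S_i)\Big]^+.$$
This value does not decrease when $D$ grows. A \emph{tail} is a final segment
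$\rho$ of a schedule, and $R(\rho)$ is the set of jobs outside $\rho$. The
sequence $(j,\rho)$ is a tail if and only if $j\in R(\rho)$ and $j$ has no
successor in $R(\rho)$. The weighted tardiness of $j$ under $S_i$ is then
$F_{ij}(R(\rho))$. Accordingly, the cost vector $c(\rho)$ of a tail is defined
by $c(\emptyset)=0$ and
$$c_i(j,\rho)=\max\{c_i(\rho),F_{ij}(R(\rho))\},\qquad i\in[K].$$
Let $P_s$ be the set of minimal cost vectors of the tails with $s$ jobs. Thus
$P_n$ is the set of Pareto optimal cost vectors. Algorithm~\ref{alg1} builds
schedules from the end, as Lawler's algorithm does. Notice that it compares
tails by their cost vectors only, even if they consist of different jobs.

\begin{algorithm}
\begin{algorithmic}[1]
\STATE $\mathcal L_0:=\{\emptyset\}$
\FOR{$s:=1$ \textbf{to} $n$}
\STATE $\mathcal E:=\{(j,\rho):\rho\in\mathcal L_{s-1},\ j\in R(\rho),\
j\text{ has no successor in }R(\rho)\}$
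\STATE Form $\mathcal L_s$ by keeping one tail of $\mathcal E$ for each minimal
vector of $\{c(\rho):\rho\in\mathcal E\}$
\ENDFOR
\STATE \textbf{return} $\mathcal L_n$ and a schedule $\pi\in\mathcal L_n$ with
the smallest $\mathrm{OWA}(\pi)$
\end{algorithmic}
\caption{Computing the Pareto optimal cost vectors and an optimal schedule.}
\label{alg1}
\end{algorithm}

Let $t\in\mathbb Z^K$, where negative components are allowed. A tail
\emph{respects} $t$ if it is empty or its cost vector is at most $t$. A set
$D\subseteq J$ is \emph{$t$-blocked} if each $j\in D$ has a successor in $D$ or
satisfies $F_{ij}(D)>t_i$ for some $i$. The empty set is $t$-blocked, and so is
any union of $t$-blocked sets. Hence there is a largest $t$-blocked set, which
we denote by $D(t)$. The next lemma is a form of the known greedy property
behind Lawler's algorithm~\cite{LA73,BF90} and the feasibility test
of~\cite{KZ16}.

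\begin{lem}
\label{lemgreedy}
If a tail $\rho$ respects $t$, then $D(t)\subseteq R(\rho)$. If this inclusion
is proper, then some tail $(j,\rho)$ respects $t$. In particular, a tail with
$s$ jobs respecting $t$ exists if and only if $|D(t)|\leq n-s$.
\end{lem}
\begin{proof}
The inclusion holds for the empty tail. Suppose that $D(t)\subseteq R(\rho)$
and the tail $(j,\rho)$ respects $t$. Then $j$ has no successor in $D(t)$, and
$F_{ij}(D(t))\leq F_{ij}(R(\rho))\leq t_i$ for all $i$. So $j\notin D(t)$, and
the first statement follows by induction. If the inclusion is proper, then
$R(\rho)$ is not $t$-blocked, and a job witnessing this extends $\rho$. The
last statement follows by repeatedly extending the empty tail.
\end{proof}

\begin{lem}
\label{lemcorrect}
For each $s$, the set of cost vectors of the tails in $\mathcal L_s$ is $P_s$.
\end{lem}
\begin{proof}
This is clear for $s=0$. Let $s\geq1$ and $t\in P_s$. Deleting the first job of
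a tail with cost vector $t$ gives a tail with $s-1$ jobs and cost vector at
most $t$. By induction, some $\rho\in\mathcal L_{s-1}$ respects $t$.
Lemma~\ref{lemgreedy} gives $|D(t)|\leq n-s<|R(\rho)|$, so some
$(j,\rho)\in\mathcal E$ respects $t$. Its cost vector equals $t$ by minimality.
Thus all vectors of $P_s$ occur in $\mathcal E$, and every other vector
occurring there is dominated by one of them.
\end{proof}

\subsubsection{The number of Pareto optimal vectors}

It remains to bound $|P_s|$. For $t\in\mathbb Z^K$ and $i\in[K]$ define
$$B_i(t)=\{j\in J:F_{ij}(D(t))>t_i\},\qquad
u_i(t)=\min_{j\in B_i(t)}F_{ij}(D(t)),$$
where $\min\emptyset=\infty$. Clearly $u_i(t)>t_i$. We call
$\sigma(t)=(B_1(t),\dots,B_K(t))$ the \emph{signature} of $t$. Let
$N=1+n(n+1)/2$, and let $e_l$ be the $l$th unit vector.

\begin{lem}
\label{lemsig}
The signatures have the following properties.
\begin{enumerate}
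\item[(i)] For each $i$, the set $B_i(t)$ takes at most $N$ values as $t$
ranges over $\mathbb Z^K$.
\item[(ii)] Let $t,t',q\in\mathbb Z^K$ with $t,t'\leq q$, and let
$T\subseteq[K]$. Suppose that $B_i(t)=B_i(t')$ for $i\in T$, and that
$u_i(t)>q_i$ and $u_i(t')>q_i$ for $i\notin T$. Then $D(t)=D(t')$ and
$\sigma(t)=\sigma(t')$.
\item[(iii)] The signature $\sigma(t)$ determines $u_1(t),\dots,u_K(t)$.
\item[(iv)] If $s\geq1$ and $t\in P_s$, then $u_l(t-e_l)=t_l$ for each $l$.
Hence $\sigma(t-e_l)$ determines $t_l$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The $n$ lines $y=w_j(S_i)(x-d_j(S_i))$ divide the plane into at most $N$
regions. If $t_i\geq0$, then $B_i(t)$ consists of the jobs whose lines pass
above the point $(\sum_{k\in D(t)}p_k(S_i),\,t_i+\frac12)$. This point lies on
none of the lines, and its region determines the set. If $t_i<0$, then
$B_i(t)=J$, which is the set associated with the region below all the lines.

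(ii) We check that $D^*=D(t)\cup D(t')$ is $t'$-blocked. The required condition
holds for the jobs of $D(t')$ and for the jobs with a successor in $D(t)$. Any
other job $j\in D(t)$ belongs to some $B_i(t)$. If $i\in T$, then
$j\in B_i(t')$ and $F_{ij}(D^*)\geq F_{ij}(D(t'))>t'_i$. If $i\notin T$, then
$F_{ij}(D^*)\geq u_i(t)>q_i\geq t'_i$. Hence $D(t)\subseteq D(t')$, and
equality follows by symmetry. For $i\notin T$, both $B_i(t)$ and $B_i(t')$ are
then equal to $\{j:F_{ij}(D(t))>q_i\}$.

(iii) Apply~(ii) with $T=[K]$ and any $q\geq t,t'$. It shows that $\sigma(t)$
determines $D(t)$, and hence also each $u_i(t)$.

(iv) Some tail with $s$ jobs respects $t$, and none respects $t-e_l$. By
Lemma~\ref{lemgreedy}, the set $D=D(t-e_l)$ has more elements than $D(t)$, so
it is not $t$-blocked. Thus some $j\in D$ has no successor in $D$ and satisfies
$F_{ij}(D)\leq t_i$ for all $i$. Since $D$ is $(t-e_l)$-blocked, we must have
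$j\in B_l(t-e_l)$. Therefore $t_l-1<u_l(t-e_l)\leq t_l$, and $u_l(t-e_l)$ is an
integer.
\end{proof}

By (i) and (iv), each coordinate takes at most $N^K$ values on $P_s$. So
$|P_s|\leq N^{K^2}$, and Algorithm~\ref{alg1} is already seen to be polynomial
for constant $K$. To reach the exponent $O(K\log K)$ we use~(ii), which implies
that coarse information about the coordinates of $t$ restricts all $K$
signatures $\sigma(t-e_l)$ at once.

We express this through the entropy $H$ and the mutual information $I$, both
with natural logarithms. Only their standard properties are needed
(see~\cite[Chapter~2]{CT06}). Fix $s\geq1$ and a nonempty set
$Q\subseteq P_s$. Let $X=(X_1,\dots,X_K)$ be uniformly distributed on $Q$, and
put
$$Z_l=\sigma(X-e_l),\qquad A=\{i\in[K]:X_i\text{ is not constant}\},\qquad
r=NK^2,\qquad \gamma=\ln N+2.$$

\begin{lem}
\label{lement}
There is a random vector $Y=(Y_1,\dots,Y_K)$ with the following properties.
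Each $Y_i$ is a function of $X_i$, takes at most $2r$ values, and is
nonconstant if $i\in A$. Furthermore, for every $l\in[K]$,
\begin{equation}
\label{eqent}
H(Z_l)\leq I(Z_l;Y)+\sum_{i\in A}I(Z_l;Y_i)+\gamma.
\end{equation}
\end{lem}
\begin{proof}
Fix $i$ and consider the quantiles $x_a=\min\{x:\Pr[X_i\leq x]\geq a/r\}$,
$a\in[r]$, together with $x_0=-\infty$. Divide the values of $X_i$ into at most
$2r$ groups of consecutive values. Each quantile is a group by itself. The
values strictly between $x_{a-1}$ and $x_a$, if there are any, form a group of
probability at most $1/r$. Let $Y_i$ be the largest value in the group
containing $X_i$. The largest value of $X_i$ is a group by itself, so $Y_i$ is
nonconstant for $i\in A$.

Now fix $l$. For $i\neq l$, let $\xi_i$ be the indicator of the event
$u_i(X-e_l)\leq Y_i$, and let $\phi_i=\Pr[\xi_i=1]$. Put $W_i=B_i(X-e_l)$ if
$\xi_i=1$, and let $W_i$ be a special symbol otherwise. We have $X-e_l\leq Y$.
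Apply Lemma~\ref{lemsig}(ii) with $q=Y$ and $T=\{l\}\cup\{i\neq l:\xi_i=1\}$.
It shows that $Z_l$ is determined by $Y$, $B_l(X-e_l)$ and the variables $W_i$.
Hence, by Lemma~\ref{lemsig}(i),
\begin{equation}
\label{eqcond}
H(Z_l\mid Y)\leq\ln N+\sum_{i\neq l}\big(H(\xi_i)+\phi_i\ln N\big).
\end{equation}

If $\xi_i=1$, then $X_i<u_i(X-e_l)\leq Y_i$. This has two consequences. First,
$Y_i$ is the smallest group maximum which is at least $u_i(X-e_l)$, so it is
determined by $Z_l$ (Lemma~\ref{lemsig}(iii)). Second, the group of $X_i$ is
not a single value, so this value of $Y_i$ has unconditional probability at
most $1/r$. Recall that $I(Z_l,\xi_i;Y_i)$ is the expected Kullback--Leibler
divergence of the distribution of $Y_i$ given $(Z_l,\xi_i)$ from its
unconditional distribution. We have just seen that this divergence is at least
$\ln r$ when $\xi_i=1$, and it is always nonnegative. Therefore
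$$I(Z_l;Y_i)\geq I(Z_l,\xi_i;Y_i)-H(\xi_i)\geq\phi_i\ln r-H(\xi_i).$$
Gibbs' inequality for the distribution $(\frac1{K+1},\frac K{K+1})$ gives
$H(\xi_i)\leq\phi_i\ln K+\ln(1+1/K)\leq\phi_i\ln K+1/K$. Since $r=NK^2$, we
obtain
$$H(\xi_i)+\phi_i\ln N
=\big(\phi_i\ln r-H(\xi_i)\big)+2\big(H(\xi_i)-\phi_i\ln K\big)
\leq I(Z_l;Y_i)+\frac2K.$$
Substitute this into~(\ref{eqcond}). Inequality~(\ref{eqent}) follows, because
$H(Z_l)=I(Z_l;Y)+H(Z_l\mid Y)$, mutual information is nonnegative, and
$I(Z_l;Y_i)=0$ for $i\notin A$.
\end{proof}

\begin{thm}
\label{thmcount}
For each $s\in[n]$ we have $|P_s|\leq(30N^3K^4)^{K\ln K}$, where
$N=1+n(n+1)/2$.
\end{thm}
\begin{proof}
Put $\beta=2\ln(2r)+\gamma=\ln(4e^2N^3K^4)$ and
$$\psi(x)=\begin{cases}x&\text{if }0\leq x\leq\beta,\\
\beta\,(1+\ln(x/\beta))&\text{if }x>\beta.\end{cases}$$
The function $\psi$ is increasing and concave, and $\psi(0)=0$. We show by
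induction on $|Q|$ that every nonempty $Q\subseteq P_s$ satisfies
\begin{equation}
\label{eqpot}
\ln|Q|\leq\sum_{l\in A}\psi(h_l),\qquad\text{where } h_l=H(Z_l).
\end{equation}
If $|Q|=1$, then both sides are~0. Let $|Q|>1$, so that $A\neq\emptyset$, and
let $G$ be any nonconstant function of $X$. Given a value of $G$, the vector
$X$ is uniform on a proper subset of $Q$, and its nonconstant coordinates
belong to $A$. Applying the induction hypothesis to these subsets, and then
Jensen's inequality, we get
\begin{equation}
\label{eqstep}
\ln|Q|=H(G)+H(X\mid G)\leq H(G)+\sum_{l\in A}\psi(H(Z_l\mid G)).
\end{equation}

Suppose first that $h_k\leq\beta$ for some $k\in A$. The variable $Z_k$ is
nonconstant, because it determines $X_k$ by Lemma~\ref{lemsig}(iv). Take
$G=Z_k$. Then $H(G)=\psi(h_k)$, the term with $l=k$ in~(\ref{eqstep}) vanishes,
and each remaining term is at most $\psi(h_l)$. This gives~(\ref{eqpot}).

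Suppose now that $h_l>\beta$ for all $l\in A$. We have
$H(Z_l\mid G)=h_l-I(Z_l;G)$ and $\psi'(h_l)=\beta/h_l$. A concave function lies
below its tangents, so~(\ref{eqstep}) implies
$$\Delta:=\ln|Q|-\sum_{l\in A}\psi(h_l)
\leq H(G)-\sum_{l\in A}\frac{\beta}{h_l}I(Z_l;G).$$
Add these inequalities for $G=Y$ and for $G=Y_i$, $i\in A$, where $Y$ comes
from Lemma~\ref{lement}. We have
$H(Y)\leq\sum_{i\in A}H(Y_i)\leq|A|\ln(2r)$. Using~(\ref{eqent}) and
$\beta/h_l<1$, we obtain
$$(|A|+1)\Delta\leq2|A|\ln(2r)-\sum_{l\in A}\frac{\beta}{h_l}(h_l-\gamma)
\leq|A|\big(2\ln(2r)-\beta+\gamma\big)=0.$$
This completes the proof of~(\ref{eqpot}).

Finally, take $Q=P_s$. Lemma~\ref{lemsig}(i) gives
$h_l\leq K\ln N\leq K\beta/3$. Moreover $\psi(K\beta/3)\leq\beta\ln K$, which
follows from $2/3<\ln2$ for $K=2$ and from $1<\ln3$ for $K\geq3$. Hence
$\ln|P_s|\leq\beta K\ln K$, and it remains to note that $4e^2<30$.
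\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmalg}]
Algorithm~\ref{alg1} is correct by Lemma~\ref{lemcorrect} and the monotonicity
of OWA. Let $P^*=\max_s|P_s|$. Each iteration creates at most $nP^*$ tails and
compares them in pairs. So the loop takes $O(Kn^3(P^*)^2)$ operations, and the
last line takes $O(P^*K\log K)$. If $K\leq n$, then $P^*=n^{O(K\log K)}$ by
Theorem~\ref{thmcount}. If $K>n$, then simply $P^*\leq n!\leq n^K$. All the
numbers computed have length polynomial in $|I|$.
\end{proof}

The only property of OWA used for correctness is monotonicity. For constant $K$
the algorithm therefore minimizes, in polynomial time, every nondecreasing and
polynomially computable function of the $K$ costs. This includes the
expectation, the value at risk and the conditional value at risk considered
in~\cite{KZ19}.

\subsubsection{Deterministic processing times}

The factor $\log K$ in the exponent is caused by the uncertainty of the
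processing times, as the following proposition shows.

\begin{prop}
If the processing times are the same under all scenarios, then
Algorithm~\ref{alg1} performs $n^{O(K)}$ arithmetic operations.
\end{prop}
\begin{proof}
Let $s\geq1$ and $t\in P_s$. Consider the at most $nK$ numbers
$\lambda_{ij}=d_j(S_i)+t_i/w_j(S_i)$, where $w_j(S_i)>0$. Their order,
including ties, is determined by the face containing $t$ in a fixed arrangement
of at most $(nK)^2$ hyperplanes in $\mathbb R^K$. So there are $(nK)^{O(K)}$
possible orders.

Fix the order and an index $l$. Suppose that $t_l\geq1$, and let $C$ be the
total processing time of $D(t-e_l)$. For $i\neq l$, the set $B_i(t-e_l)$
consists of the jobs with $w_j(S_i)>0$ and $C>\lambda_{ij}$. By integrality,
$B_l(t-e_l)$ consists of those with $w_j(S_l)>0$ and $C\geq\lambda_{lj}$. Thus
the position of $C$ among the numbers $\lambda_{ij}$ determines
$\sigma(t-e_l)$, and hence $t_l$ by Lemma~\ref{lemsig}(iv). Counting also
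$t_l=0$, there are at most $2nK+2$ possible values of $t_l$. It follows that
$|P_s|\leq(nK)^{O(K)}$, and we conclude as in the proof of
Theorem~\ref{thmalg}.
\end{proof}

\section{Conclusion and open problems}

We have shown that \textsc{Min-Owa}~$1|prec|\max w_jT_j$ is strongly polynomial
for every constant number $K$ of scenarios. Under ETH, the best exponent in its
running time is $\Theta(K\log K)$, already for the average criterion and
$1||T_{\max}$. For unbounded $K$ this special case has no constant
approximation ratio unless P=NP. Several questions remain. The constant factors
in the exponents of Theorems~\ref{thmlow} and~\ref{thmcount} are far apart, and
we have not determined the largest number of Pareto optimal vectors for small
$K$. Our analysis uses the form of the job costs in Lemma~\ref{lemsig}(i), so
it does not cover arbitrary nondecreasing cost functions. Finally, for unit
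processing times there is still a gap between the NP-hardness factor of
Theorem~\ref{thmapx} and the approximation ratio $K$ obtained in~\cite{KZ16}.

\end{document}
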